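# On the Number of Contrastive Explanations for Random Forests over Numerical Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many contrastive explanations an instance can have when explanations are built from the threshold conditions of a random forest and must respect the order of the thresholds. The number $k$ of attributes, all numerical, is fixed. For forests of $m\ge 2k$ trees with at most $s\ge 5$ leaves each, we construct an instance with $\Omega(m^{k-1}s^{\lfloor k/2\rfloor})$ minimum-size contrastive explanations. We prove a matching upper bound, even for subset-minimal explanations. The gap is a constant when $k$ is even and a power of $\log s$ when $k$ is odd. More generally, up to a power of $\log s$, the exponent of $s$ is the matching number of the graph specifying which attributes may share a branch.

## 1 Introduction

A contrastive explanation tells a user what to change in order to obtain another decision. For tree-based classifiers, Audemard, Lagniez, Marquis and Szczepanski [2] propose to express the change through the Boolean conditions tested by the trees, subject to a domain theory that excludes impossible combinations. Such an explanation is more informative than a set of attributes [12], because it says how far each attribute must move. The price is that explanations become more numerous.

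**Example 1.** A school admits candidates on the basis of three grades $A_1,A_2,A_3$. Admission requires three positive votes from the following four trees:
$$T_1=(A_1\ge1\wedge A_2\ge4)\vee(A_1\ge3\wedge A_2\ge2),\qquad T_3=(A_3\ge1),$$
$$T_2=(A_1\ge2\wedge A_2\ge3)\vee(A_1\ge4\wedge A_2\ge1),\qquad T_4=(A_3\ge2).$$
Bob has grades $(0,0,0)$ and is rejected. In terms of attributes there is one explanation: all three grades must change. In terms of conditions there are seven minimum-size explanations. They lead to $(1,4,2)$, $(2,3,2)$, $(3,2,2)$, $(4,1,2)$, $(2,4,1)$, $(3,3,1)$ and $(4,2,1)$.

Proposition 2 of [2] shows that minimum-size explanations can be exponentially many. Its proof uses independent Boolean attributes and a trivial domain theory. It does not address the situation that motivates domain theories, where many conditions come from a few numerical attributes. With $k$ such attributes and $m$ trees of at most $s$ leaves, there can be $\Theta((ms)^k)$ feasible combinations of conditions, and an elementary antichain argument leaves room for $O((ms)^{k-1})$ explanations.

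We determine the true order of growth for fixed $k$. Let $H$ be a graph specifying which attributes may occur together on a branch, and let $\nu(H)$ be the size of its largest matching. For $m\ge2k$ and $s\ge5$, the worst-case numbers of minimum-size and of subset-minimal contrastive explanations both lie between
$$\Omega\big(m^{k-1}s^{\nu(H)}\big)\qquad\text{and}\qquad O\big(m^{k-1}s^{\nu(H)}\log^{k^2}s\big).$$
Unrestricted forests correspond to the complete graph, where $\nu(H)=\lfloor k/2\rfloor$. The logarithm can be dropped when $H$ is bipartite or has a perfect matching. For instance, with three attributes the worst case is quadratic in the number of trees but almost linear in their size.

Section 2 gives the background, and Section 3 the construction. Section 4 contains the main technical result, a bound on antichains in a grid obtained by combining Sperner's lemma with a weighted form of Gallai's lemma on matchings. Section 5 applies it to forests, also in the presence of additional clausal constraints. Section 6 discusses earlier work. All proofs are in the appendix.

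## 2 Preliminaries

**Conventions.** We write $[k]=\{1,\dots,k\}$. Logarithms are in base 2. Constants hidden in $O$, $\Omega$ and $\Theta$ depend on $k$ only.

**Forests.** The attributes $A_1,\dots,A_k$ are real-valued. Internal nodes of decision trees test conditions $(A_i\ge v)$, and leaves are labelled 0 or 1. A random forest $F=\{T_1,\dots,T_m\}$ outputs 1 when more than $m/2$ of its trees do. If $v_{i,1}<\dots<v_{i,h_i}$ are the thresholds that $F$ uses for $A_i$, its domain theory is
$$\Sigma(F)=\bigwedge_{i\in[k]}\ \bigwedge_{1\le j<h_i}\big((A_i\ge v_{i,j+1})\Rightarrow(A_i\ge v_{i,j})\big).$$
An *instance* is a truth assignment to the conditions of $F$ that satisfies $\Sigma(F)$. These are the rewritten instances of [2]. We also allow a CNF formula $\Psi$ over the same conditions, expressing background knowledge or actionability constraints.

**Definition 1 ([2]).** Let $\Sigma=\Sigma(F)\wedge\Psi$ and let $x$ be a model of $\Sigma$. A *contrastive explanation* for $x$ given $(F,\Sigma)$ is a set $c$ of literals of $x$ whose flipping produces a model $y$ of $\Sigma$ with $F(y)\ne F(x)$. It is *subset-minimal* (resp. *minimum-size*) if it is minimal for inclusion (resp. cardinality) among such sets.

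**Definition 2.** Let $H$ be a graph on $[k]$. The forest $F$ (resp. the formula $\Psi$) *respects* $H$ if $ij$ is an edge of $H$ whenever two distinct attributes $A_i,A_j$ occur on one root-to-leaf path (resp. in one clause).

**Grids.** A *box* is a product of nonempty finite intervals of integers, ordered coordinatewise. An *antichain* is a set of pairwise incomparable points. We identify an instance $y$ with the point of $\prod_i\{0,\dots,h_i\}$ whose $i$-th coordinate is the number of conditions on $A_i$ that $y$ satisfies.

**Proposition 1.** *Fix an instance $x$, and let $c(y)$ be the set of literals of $x$ falsified by the instance $y$.*

- *$|c(y)|=\sum_i|y_i-x_i|$.*
- *$c(y')\subseteq c(y)$ if and only if each $y'_i$ lies between $x_i$ and $y_i$, endpoints included.*
- *The instances that reach a given leaf, or falsify a given clause, form a box or the empty set. This box does not restrict the attributes absent from the path or clause.*

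## 3 Forests with Many Minimum-Size Explanations

A tree with $s$ leaves can represent a staircase with $\Theta(s)$ steps on two attributes. Products of staircases on disjoint pairs of coordinates are a standard source of many extremal points (see [9, 13]). To obtain the right dependence on $m$ as well, we interleave staircases so that their votes perform an addition. In Example 1, for $y_1,y_2\in\{0,\dots,4\}$,
$$T_1(y)+T_2(y)=\min\{2,\max\{0,\,y_1+y_2-4\}\}.$$
Within a band of this kind, one more flipped condition buys exactly one more vote. Votes can then be traded between groups of attributes without changing the size of the explanation.

**Proposition 2.** *Let $H$ be a graph on $[k]$, let $m\ge1$ and $s\ge5$, and put $r=\min\{\nu(H),\lfloor m/2\rfloor+1\}$. There are a forest $F$ respecting $H$ and an instance $x$ such that:*

- *$F$ has $m$ monotone trees, each with at most $s$ leaves and depth $O(\log s)$;*
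- *$x$ has $\Omega(m^{k-1}s^r)$ minimum-size contrastive explanations given $(F,\Sigma(F))$;*
- *every term that covers the instances produced by two of these explanations also covers an instance classified like $x$.*

The last item limits what can be gained from generality, which is the criterion put forward in [2]. Replacing the explanations by more general terms cannot shorten the list, as long as each term guarantees the other decision and all minimum-size changes remain covered.

## 4 On the Number of Minimal Points in a Grid

The upper bounds concern an arbitrary function $\varphi:B\to\mathbb Z$ on a box $B=B_1\times\dots\times B_k$. In the application, $\varphi$ counts votes.

**Definition 3.** Let $d\ge1$ be an integer. A point $y\in B$ is a *$d$-record* of $\varphi$ if $\varphi(y)>\max\varphi-d$, and $\varphi(y')<\varphi(y)$ for all $y'\in B$ with $y'\le y$, $y'\ne y$. We write $\mu_d(\varphi)$ for the largest size of an antichain of $d$-records.

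We measure how far $\varphi$ is from a sum of functions of one coordinate. Let $\Delta_i\varphi(y)=\varphi(y+e_i)-\varphi(y)$, where $e_i$ is the $i$-th unit vector. For an interval $I$, let $I^\circ=\{\alpha:\alpha,\alpha+1\in I\}$ be its set of *gaps*.

**Definition 4.** For $i\ne j$, $\alpha\in B_i^\circ$ and $\beta\in B_j^\circ$, let
$$w_{ij}(\alpha,\beta)=\max\{|\Delta_i\Delta_j\varphi(y)|:y\in B,\ y_i=\alpha,\ y_j=\beta\}.$$
The *interaction* of $i$ and $j$ in a box $C\subseteq B$ is
$$n_{ij}(C)=\sum_{\alpha\in C_i^\circ}\sum_{\beta\in C_j^\circ}w_{ij}(\alpha,\beta).$$
We put $n_{ij}(\varphi)=n_{ij}(B)$.

Note that $n_{ij}(C)$ depends only on $C_i$ and $C_j$, and cannot increase when $C$ shrinks. A first bound follows from a partition in the style of Overmars and Yap [15].

**Proposition 3.** *If $\rho_1,\dots,\rho_k$ are positive integers with $n_{ij}(\varphi)\le d\rho_i\rho_j$ for all $i\ne j$, then $\mu_d(\varphi)=O(d^{k-1}\rho_1\cdots\rho_k)$.*

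Optimizing the $\rho_i$ is a fractional vertex cover problem, so this bound does not always match Proposition 2. It gives $s^{3/2}$ instead of $s$ for a triangle, and $s^{k/2}$ instead of $s^{k/3}$ for disjoint triangles. The next result closes the polynomial gap.

**Proposition 4.** *If $L\ge1$ is an integer with $\sum_{i<j}n_{ij}(\varphi)\le d\,2^L$, then*
$$\mu_d(\varphi)=O\Big((L+1)^{k^2}\,d^{k-1}\sum_M\ \prod_{ij\in M}\frac{n_{ij}(\varphi)}d\Big),$$
*where $M$ ranges over all matchings on $[k]$, including the empty one.*

The proof surrounds each point by a cell in which the coordinates split into two weakly interacting groups, so that induction on $k$ applies. The difficulty is to choose cells whose inductive bounds can be summed. Sperner's lemma provides a cell of one of two kinds. In the first kind, the coordinates missed by a heaviest matching have not been subdivided, and summation is direct. In the second, every coordinate is missed by a nearly heaviest matching. A Gallai-type argument shows that each such matching misses only that coordinate, and the antichain property pays for one missed coordinate.

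The result has a purely geometric consequence.

**Proposition 5.** *Given $N$ boxes in a $k$-dimensional box $B$ and an integer $1\le d\le N$, the set of points of $B$ lying in fewer than $d$ of them has*
$$O\big(N^{\lfloor k/2\rfloor}d^{\lceil k/2\rceil-1}\log^{k^2}(2N/d)\big)$$
*minimal points.*

Thus the complement of $N$ boxes in dimension three has almost linearly many minimal points, although it can have $\Omega(N^3)$ connected components.

## 5 Bounding the Number of Contrastive Explanations

Each leaf contributes at most 4 to the interaction of any pair of attributes. A clause can be treated as a leaf carrying a penalty of $m$ votes. This gives the following bounds, with no monotonicity assumption.

**Proposition 6.** *Let $F$ have $m$ trees with at most $s$ leaves each, where $s\ge2$. Let $\Psi$ have $g\ge0$ clauses, and suppose that $F$ and $\Psi$ respect a graph $H$ on $[k]$. For every model $x$ of $\Sigma=\Sigma(F)\wedge\Psi$, the number of subset-minimal contrastive explanations given $(F,\Sigma)$ is*

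- *$O\big(m^{k-1}(s+g)^{\nu(H)}\log^{k^2}(s+g)\big)$ in all cases;*
- *$O\big(m^{k-1}(s+g)^{\nu(H)}\big)$ if $H$ is bipartite or has a perfect matching;*
- *$O\big(s^{\lfloor m/2\rfloor+1}\big)$ if $g=0$ and $\lfloor m/2\rfloor+1<\nu(H)$.*

Minimum-size explanations are subset-minimal, so Propositions 2 and 6 yield the main result.

**Corollary 1.** *Fix a graph $H$ on $[k]$. Let $m\ge1$ and $s\ge5$, and consider the forests $F$ that respect $H$ and have $m$ trees with at most $s$ leaves each. Given $(F,\Sigma(F))$, the worst-case numbers of minimum-size and of subset-minimal contrastive explanations are both of order*
$$m^{k-1}\,s^{\min\{\nu(H),\ \lfloor m/2\rfloor+1\}},$$
*up to a factor $O(\log^{k^2}s)$. The factor is $O(1)$ if $H$ is bipartite or has a perfect matching.*

The blocking-clause procedure of [2, Section 5] obtains one minimum-size explanation per MaxSAT call. Corollary 1 therefore also gives its worst-case number of calls when it is asked for the complete list.

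## 6 Other Related Work

For random forests, the closest lower bound is Proposition 2 of [2], discussed above. Bassan et al. [4] list all subset-minimal contrastive reasons of an ensemble in time $O(s^m)$, in our notation. The third item of Proposition 6 is an elementary bound of the same kind. For fixed $k$, the other two items have an exponent independent of $m$. The effect of domain theories on the complexity of explaining a single tree is studied in [3].

Amadori et al. [1, Proposition 22] count the abductive counterparts of our explanations, namely maximal sufficient boxes. Their lower bound uses trees with at most one test, as do the singleton groups in our construction. Their upper bound is the width of a product of chains [7]. Applied to contrastive explanations, that argument gives $O((ms)^{k-1})$. We know of no earlier tight bound in both $m$ and $s$.

In geometry, a union of $N$ orthants of the same orientation has complexity $O(N^{\lfloor k/2\rfloor})$ [6, 13]. A related bound holds for monomial ideals [5]. These results concern monotone sets, where minimality can be checked locally, and random sampling [8] extends such local counts to points of small depth. For general boxes, a point can fail to be minimal because of a distant point, and deleting a box can destroy minimality. Proposition 5 shows that the exponent $\lfloor k/2\rfloor$ nevertheless persists.

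Our proofs borrow the partition scheme of [15], Sperner's lemma [16], the exchange argument behind Gallai's lemma [11, 14], and the projection argument for weak antichains of Engel et al. [10].

## 7 Conclusion

For a fixed number of numerical attributes, we have determined the worst-case number of minimum-size and subset-minimal contrastive explanations of a random forest, up to a polylogarithmic factor in the size of the trees. Shallow monotone trees that each use at most two attributes already reach this order. We do not know whether the logarithmic factor is needed, even for three attributes. Categorical attributes and the dependence of the constants on $k$ are not treated here.

## Proofs

### Proof of Proposition 1

An instance $y$ satisfies $(A_i\ge v_{i,j})$ if and only if $j\le y_i$. Hence $x$ and $y$ disagree on this condition exactly when $\min(x_i,y_i)<j\le\max(x_i,y_i)$. This gives the first two items. Each literal bounds one coordinate from above or from below, which gives the third. $\square$

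### Proof of Proposition 2

If $m<2k$ and $r=0$, then $m$ copies of the tree $(A_1\ge1)$ and the instance $x=0$ suffice. Assume that we are not in this case.

*Groups.* Choose $r$ disjoint edges of $H$ and call them *pairs*.

- If $m\ge2k$, the groups are the pairs and the $k-2r$ remaining singletons, and $u=\lfloor m/(2k)\rfloor$.
- If $m<2k$, the groups are the pairs only, and $u=1$.

Let $b\ge1$ be the number of groups. Put $t=\lfloor(s-1)/2\rfloor\ge2$ and $h=ut$.

*Trees.* A singleton $\{i\}$ receives the $u$ trees $(A_i\ge j)$, $j\in[u]$. Its *score*, meaning its number of positive votes, is $y_i\in\{0,\dots,u\}$.

A pair $\{i,i'\}$ receives, for each $j\in[u]$, a tree computing
$$\bigvee_{a\in[h],\ a\equiv j\ (\mathrm{mod}\ u)}\big((A_i\ge a)\wedge(A_{i'}\ge h+1-a)\big).$$
The tree finds by binary search the largest of these $t$ values $a$ with $A_i\ge a$. It returns 0 if there is none, and otherwise tests $(A_{i'}\ge h+1-a)$. It has $2t+1\le s$ leaves and depth $O(\log s)$.

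Together, these trees use exactly the thresholds $1,\dots,h$ on each attribute of the pair. The disjunct indexed by $a$ holds if and only if $h-y_{i'}<a\le y_i$. The score of the pair is the number of residues modulo $u$ in this interval, namely
$$\min\{u,\max\{0,\,y_i+y_{i'}-h\}\}.$$

*The vote.* Put $q=\lfloor m/2\rfloor+1$ and $\theta=bu-(u-1)\ge1$. In both cases, $\theta\le q$ and $u-1\le m-q$. Add $q-\theta$ trees that are constantly 1 and $m-q-(u-1)$ trees that are constantly 0. The resulting forest has $m$ monotone trees and respects $H$. It outputs 1 exactly when the scores sum to at least $\theta$. Take $x=0$, so that $F(x)=0$.

*Minimum size.* Suppose that $F(y)=1$. Scores are at most $u$ and sum to at least $(b-1)u+1$, so they are all positive. A pair with score $\sigma\ge1$ has coordinate sum at least $h+\sigma$, and a singleton with score $\sigma$ has coordinate $\sigma$. Hence $|c(y)|\ge rh+\theta$. Equality holds when the scores sum to $\theta$ and every pair with score $\sigma$ has coordinate sum $h+\sigma$.

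*Counting.* A vector in $[u]^b$ sums to $\theta$ exactly when the deficits $u-\sigma$ sum to $u-1$. There are
$$\binom{u+b-2}{b-1}\ge \frac{u^{b-1}}{(b-1)!}$$
such vectors. For each of them, a pair with score $\sigma$ has $h-\sigma+1\ge ut/2$ realizations in $\{0,\dots,h\}^2$ with coordinate sum $h+\sigma$. We obtain $\Omega(u^{b-1+r}s^r)$ minimum-size explanations. If $m\ge2k$, then $b+r=k$ and $u=\Omega(m)$. Otherwise $m=O(1)$. In both cases the number is $\Omega(m^{k-1}s^r)$.

Finally, the instances covered by a term form a box. A term covering two distinct optimal instances therefore covers their coordinatewise minimum. That point has coordinate sum below $rh+\theta$, so it is classified 0. $\square$

### Two lemmas for Propositions 3 and 4

Records with the same value are incomparable, and $d$-records take at most $d$ values. Hence
$$\varphi\text{ has at most }d\,\mu_d(\varphi)\ \ d\text{-records}.\tag{1}$$
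In dimension one, $\mu_d(\varphi)\le1$.

**Lemma 1.** *Suppose that the gaps of an interval carry nonnegative weights with total $W$. For every integer $\rho\ge1$, one can cut the interval at no more than $\rho-1$ gaps so that the gaps inside each piece weigh at most $W/\rho$ in total.*

*Proof.* Scan the gaps from left to right, accumulating their weights. When a gap would bring the total above $W/\rho$, cut at that gap and reset the total to zero. The cuts account for disjoint sets of gaps, each of weight greater than $W/\rho$. So there are fewer than $\rho$ cuts. $\square$

For $U\subseteq[k]$, we write $C_U$ and $y_U$ for projections on the coordinates in $U$.

**Lemma 2.** *Let $C\subseteq B$ be a box, let $U,V$ be nonempty sets partitioning $[k]$, and put $R=\sum_{i\in U,\,j\in V}n_{ij}(C)$. There is a function $\psi:C_U\to\mathbb Z$ such that:*

- *$n_{ii'}(\psi)\le n_{ii'}(C)$ for all distinct $i,i'\in U$;*
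- *if $y\in C$ is a $d$-record of $\varphi$, then $y_U$ is a $(d+2R)$-record of $\psi$.*

*Proof.* Let $(u^*,v^*)\in C_U\times C_V$ maximize $\varphi$ on $C$, with value $\varphi^*$. For $i\in U$ and $\alpha\in C_i^\circ$, put
$$\lambda_i(\alpha)=\sum_{j\in V}\sum_{\beta\in C_j^\circ}w_{ij}(\alpha,\beta).$$
These numbers sum to $R$. Define
$$\psi(u)=\varphi(u,v^*)+\sum_{i\in U}\ \sum_{\alpha\in C_i^\circ,\ \alpha<u_i}\lambda_i(\alpha).$$
Adding functions of one coordinate does not change mixed differences, so the first item holds. Also $\varphi(u,v^*)\le\psi(u)\le\varphi^*+R$.

A shortest lattice path from $v^*$ to $v\in C_V$ crosses each gap of each coordinate at most once. Therefore, whenever $u,u+e_i\in C_U$,
$$|\Delta_i\varphi(u,v)-\Delta_i\varphi(u,v^*)|\le\lambda_i(u_i).\tag{2}$$
In particular, $\Delta_i\psi(u)\ge\Delta_i\varphi(u,v)$.

Let $(u,v)\in C$ be a $d$-record of $\varphi$. For $u'\in C_U$ with $u'\le u$ and $u'\ne u$, summing along an increasing path gives
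$$\psi(u)-\psi(u')\ge\varphi(u,v)-\varphi(u',v)>0.$$
Summing (2) along a shortest path from $u^*$ to $u$ gives
$$\varphi(u,v^*)\ \ge\ \varphi(u,v)+\varphi(u^*,v^*)-\varphi(u^*,v)-R\ \ge\ \varphi(u,v)-R.$$
Thus $\psi(u)>\varphi^*-d-R\ge\max\psi-(d+2R)$. $\square$

### Proof of Proposition 3

The case $k=1$ is trivial. Otherwise, start from $B$ and process the coordinates $i=1,\dots,k$ in turn. For each current box $C$ and each $j\ne i$, apply Lemma 1 to $C_i$, with $\rho=\rho_i$ and weights $\alpha\mapsto\sum_{\beta\in C_j^\circ}w_{ij}(\alpha,\beta)$. Making all these cuts splits $C$ into at most $k\rho_i$ boxes $C'$. Each satisfies $n_{ij}(C')\le n_{ij}(C)/\rho_i$ for all $j\ne i$.

We end with at most $k^k\rho_1\cdots\rho_k$ boxes, and each has $n_{ij}(C)\le n_{ij}(\varphi)/(\rho_i\rho_j)\le d$.

In such a box, apply Lemma 2 with $U=\{i\}$, so that $d+2R\le2kd$. By (1), the $i$-th coordinates of the $d$-records of $\varphi$ lying in $C$ take at most $2kd$ values. A point of an antichain is determined by its first $k-1$ coordinates. So an antichain of $d$-records has at most $(2kd)^{k-1}$ points in each box. $\square$

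### Two further lemmas for Proposition 4

A matching *misses* a vertex if none of its edges contains it. Given weights $z_{ij}\ge0$ on the pairs of $[k]$, the weight of a matching is $z_M=\prod_{ij\in M}z_{ij}$, with $z_\emptyset=1$. The next lemma adapts the classical proof of Gallai's lemma.

**Lemma 3.** *Let $W=\max_Mz_M$ and $\Gamma\ge1$. Call a matching* good *if its weight is at least $W/\Gamma$. Suppose that every vertex is missed by some good matching, and that the graph $G$ on $[k]$ with edges $\{ij:z_{ij}>\Gamma^k\}$ is connected. Then every good matching misses at most one vertex.*

*Proof.* We show by induction on $t\ge1$ that a matching $M$ missing two vertices $i,j$ at distance $t$ in $G$ satisfies $z_M<W\Gamma^{t-1-k}$. Since $t\le k-1$, such a matching is not good.

If $t=1$, then $M\cup\{ij\}$ is a matching, so $z_M\le W/z_{ij}<W\Gamma^{-k}$.

If $t>1$, take an inner vertex $l$ of a shortest path from $i$ to $j$. If $M$ misses $l$, the induction hypothesis applies directly. Otherwise, let $N$ be a good matching missing $l$. The component of $l$ in $M\triangle N$ is an alternating path $Q$ that starts at $l$ with an edge of $M$. The matchings $M'=M\triangle Q$ and $N'=N\triangle Q$ satisfy $z_{M'}z_{N'}=z_Mz_N$. As $z_{N'}\le W$ and $z_N\ge W/\Gamma$, we get $z_M\le\Gamma z_{M'}$.

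The matching $M'$ misses $l$. It also misses $i$ or $j$, because a vertex missed by $M$ can lie on $Q$ only as its other endpoint. By induction, $z_{M'}<W\Gamma^{t-2-k}$, and the claim follows. $\square$

The following statement is established in the proof of [10, Theorem 1.5]. We recall the argument.

**Lemma 4.** *Let $S\subset\mathbb Z^k$ be finite, with no point strictly smaller than another in all coordinates. Then $S$ splits into sets $S_1,\dots,S_k$ such that deleting coordinate $i$ is injective on $S_i$.*

*Proof.* For $i=1,\dots,k$, remove the lowest remaining point of each line parallel to axis $i$, and call the removed set $S_i$. Suppose that a point survives all $k$ steps. Lowering its $k$-th coordinate yields a point that survived $k-1$ steps. Lowering coordinate $k-1$ of that point yields one that survived $k-2$ steps, and so on. We reach a point of $S$ that is strictly smaller in all coordinates, a contradiction. $\square$

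### Proof of Proposition 4

We use induction on $k$. The case $k=1$ is trivial. Let $k\ge2$ and let $P$ be an antichain of $d$-records. For a box $C\subseteq B$, put
$$Z(C)=\sum_M\prod_{ij\in M}\frac{n_{ij}(C)}d.$$
Call $C$ *separable* if the graph on $[k]$ with edges $\{ij:n_{ij}(C)>d\}$ is disconnected.

**Step 1: separable boxes.** We claim that every separable box $C$ satisfies
$$|P\cap C|=O\big((L+1)^{k^2-k}\,d^{k-1}Z(C)\big).\tag{3}$$

Choose a partition of $[k]$ into nonempty sets $U,V$ with no edge between them. Let $Z_U$ and $Z_V$ be the sum $Z(C)$ restricted to matchings inside $U$ and inside $V$, respectively.

In Lemma 2 we have $R\le k^2d/4$, so $d+2R\le k^2d$. Thus each projection $y_U$ with $y\in P\cap C$ is a $k^2d$-record of $\psi$. The induction hypothesis applies to $\psi$ with parameters $k^2d$ and $L$. By (1), the number of these projections is
$$O\big((L+1)^{|U|^2}d^{|U|}Z_U\big).$$

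For a fixed projection $u$, the set $\{v:(u,v)\in P\cap C\}$ is an antichain of $d$-records of the function $\varphi(u,\cdot)$ on $C_V$. The interactions of this function are at most the numbers $n_{ij}(C)$. By induction, the set has size
$$O\big((L+1)^{|V|^2}d^{|V|-1}Z_V\big).$$
Multiplying the two bounds proves (3), since $Z_UZ_V\le Z(C)$ and $|U|^2+|V|^2\le k^2-k$.

**Step 2: cells.** Give a gap $\alpha$ of $B_i$ the weight $\sum_{j\ne i}\sum_{\beta\in B_j^\circ}w_{ij}(\alpha,\beta)$. The total is at most $d2^L$.

Applying Lemma 1 repeatedly with $\rho=2$ gives nested partitions of $B_i$ into intervals, at levels $0,\dots,L$. Level 0 is $\{B_i\}$, and each interval of level below $L$ has one or two children. The gaps inside an interval of level $L$ weigh at most $d$ in total.

For $a\in\{0,\dots,L\}^k$, an *$a$-cell* is a product of intervals whose $i$-th factor has level $a_i$. We regard the vector $a$ as part of the cell. If $a_i=L$, then $n_{ij}(C)\le d$ for all $j\ne i$. Hence
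$$\text{every }a\text{-cell with some }a_i=L\text{ is separable.}\tag{4}$$

**Step 3: smoothed interactions.** Put $\Gamma=16^k$ and $\Lambda=16\Gamma^k$. For an $a$-cell $C$ and levels $\ell\le a_i$, $\ell'\le a_j$, let $n_{ij}^{\ell,\ell'}(C)$ be the interaction obtained after replacing $C_i$ and $C_j$ by their ancestors at levels $\ell$ and $\ell'$. Define
$$z_{ij}(C)=\frac\Lambda d\sum_{\ell=0}^{a_i}\sum_{\ell'=0}^{a_j}4^{-(a_i-\ell)-(a_j-\ell')}\,n_{ij}^{\ell,\ell'}(C),\qquad W(C)=\max_Mz_M(C).$$
For fixed $a$, the weight $z_{ij}(C)$ depends only on $C_i$ and $C_j$. We need three properties.

*(a) Domination.* We have $z_{ij}(C)\ge\Lambda n_{ij}(C)/d$. In particular, $Z(C)=O(W(C))$.

*(b) Slow variation.* Replace $C_i$ by one of its children. The old terms of $z_{ij}$ are divided by 4. Each new term is at most the corresponding old term with $\ell=a_i$. So the new weight lies between $1/4$ and $5/4$ times the old one.

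Consequently, suppose that two cells share a point and their levels differ by at most 1 in each coordinate. Then their weights $z_{ij}$ are within a factor 16 of each other. Their weights $z_M$, and their maxima $W$, are within a factor $16^{k/2}=\sqrt\Gamma$.

*(c) Summation.* Fix $a$ and a matching $M$. Let $\mathcal D$ be a family of $a$-cells in which each cell is determined by its intervals on the coordinates covered by $M$. Then
$$\sum_{C\in\mathcal D}z_M(C)\le\prod_{ij\in M}\frac{4\Lambda\,n_{ij}(\varphi)}d=O(Z(B)).\tag{5}$$
To see this, fix $ij\in M$. A pair of intervals at levels $(\ell,\ell')$ has at most $2^{(a_i-\ell)+(a_j-\ell')}$ descendant pairs at levels $(a_i,a_j)$. The interactions of all pairs at levels $(\ell,\ell')$ sum to at most $n_{ij}(\varphi)$. Hence the sum of $z_{ij}$ over all pairs at levels $(a_i,a_j)$ is at most
$$\frac{\Lambda\,n_{ij}(\varphi)}d\sum_{t,t'\ge0}2^{-t-t'}=\frac{4\Lambda\,n_{ij}(\varphi)}d.$$
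The edges of $M$ are disjoint, so multiplying these bounds gives (5).

**Step 4: choosing a cell around each point.** Call an $a$-cell $C$

- *anchored* if some matching of weight $W(C)$ misses only coordinates $i$ with $a_i=0$;
- *balanced* if, for every $i\in[k]$, some matching of weight at least $W(C)/\Gamma$ misses $i$ and no other coordinate.

We claim that every $p\in B$ lies in a separable cell that is anchored or balanced.

Write $C(a)$ for the $a$-cell containing $p$, and suppose that no separable $C(a)$ is anchored. Label each vector $a$ by an element of $\{0,\dots,k\}$ as follows.

- If $C(a)$ is not separable, its label is 0.
- Otherwise, choose a matching of weight $W(C(a))$ and a coordinate $i$ that it misses with $a_i>0$. The label is $i$.

Consider the simplex $\{\xi\in\mathbb R_{\ge0}^k:\sum_i\xi_i\le kL\}$. Give $\xi$ the label of the vector with coordinates $\min\{\lfloor\xi_i\rfloor,L\}$. Label $i\ge1$ does not occur on the facet $\xi_i=0$. On the facet $\sum_i\xi_i=kL$, some $\xi_i$ is at least $L$, so label 0 does not occur there, by (4).

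These are the boundary conditions of Sperner's lemma. It states that every triangulation then contains a simplex whose vertices carry all $k+1$ labels. Take a triangulation whose simplices have $\ell_\infty$-diameter less than 1. We obtain vectors $a^0,\dots,a^k$, with respective labels $0,\dots,k$, any two of which differ by at most 1 in each coordinate.

Let $C=C(a^1)$, which is separable. For $i\in[k]$, let $M_i$ be the matching chosen at $a^i$. It misses $i$, and (b) gives
$$z_{M_i}(C)\ge\frac{W(C(a^i))}{\sqrt\Gamma}\ge\frac{W(C)}\Gamma.$$
The cell $C(a^0)$ is not separable, so the pairs with $n_{ij}(C(a^0))>d$ form a connected graph on $[k]$. By (a) and (b), each such pair has $z_{ij}(C)>\Lambda/16=\Gamma^k$. Lemma 3 now shows that $M_i$ misses only $i$. Thus $C$ is balanced, and the claim holds.

**Step 5: summing over the cells.** Fix a level vector $a$.

Group the anchored $a$-cells according to a matching $M$ that witnesses the definition. The coordinates missed by $M$ are not subdivided, so (5) applies to each group. There are $O(1)$ matchings. Hence the sum of $W(C)$ over the anchored $a$-cells is $O(Z(B))$.

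Next consider the balanced $a$-cells that meet $P$, and index each by the positions of its $k$ intervals. No index vector is strictly smaller than another in all coordinates, since $P$ is an antichain. By Lemma 4, these cells split into families $\mathcal D_1,\dots,\mathcal D_k$, where a cell of $\mathcal D_i$ is determined by its intervals on the coordinates other than $i$. By balancedness and (5),
$$\sum_{C\in\mathcal D_i}W(C)\ \le\ \Gamma\sum_{M\text{ missing exactly }i}\ \sum_{C\in\mathcal D_i}z_M(C)=O(Z(B)).$$

Finally, let $\mathcal C$ be the family of all separable cells that meet $P$ and are anchored or balanced. By Step 4, it covers $P$. There are $(L+1)^k$ level vectors, so (a) and the two estimates above give
$$\sum_{C\in\mathcal C}Z(C)=O\big((L+1)^kZ(B)\big).$$
Summing (3) over $\mathcal C$ yields $|P|=O\big((L+1)^{k^2}d^{k-1}Z(B)\big)$. $\square$

### Proof of Proposition 5

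For a box $D\subseteq B$, we have
$$|\Delta_i\Delta_j\mathbf 1_D(y)|\le|\mathbf 1_{D_i}(y_i+1)-\mathbf 1_{D_i}(y_i)|\cdot|\mathbf 1_{D_j}(y_j+1)-\mathbf 1_{D_j}(y_j)|.$$
Each factor is nonzero on at most two gaps. Therefore
$$n_{ij}(\mathbf 1_D)\le4,\qquad\text{and}\qquad n_{ij}(\mathbf 1_D)=0\ \text{ if }D_i=B_i\text{ or }D_j=B_j.\tag{6}$$
By Definition 4, the map $\varphi\mapsto n_{ij}(\varphi)$ is subadditive and invariant under a change of sign.

Let $\varphi(y)$ be minus the number of given boxes containing $y$. Then $n_{ij}(\varphi)\le4N$ and $\max\varphi\le0$. The minimal points of $\{\varphi>-d\}$ form an antichain of $d$-records. Apply Proposition 4 with $L=\lceil\log(2k^2N/d)\rceil$. Every matching has at most $\lfloor k/2\rfloor$ edges, so the number of minimal points is
$$O\big(d^{k-1}(N/d)^{\lfloor k/2\rfloor}\log^{k^2}(2N/d)\big),$$
which is the stated bound. $\square$

### Proof of Proposition 6

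Cover the grid of instances by the $2^k$ boxes obtained by choosing, for each $i$, either $y_i\ge x_i$ or $y_i\le x_i$. It suffices to count within one such box $B$. After reflecting coordinates, we may assume that $x$ is its least point. Define
$$\varphi(y)=\#\{T\in F:T(y)\ne F(x)\}-m\cdot\#\{\text{clauses of }\Psi\text{ falsified by }y\}.$$
Let $\theta=\lfloor m/2\rfloor+1$ if $F(x)=0$, and $\theta=\lceil m/2\rceil$ otherwise. Then $c(y)$ is a contrastive explanation exactly when $\varphi(y)\ge\theta$.

By Proposition 1, the subset-minimal explanations with $y\in B$ correspond to the minimal points of $\{\varphi\ge\theta\}$. Since $\theta\ge1$ and $\max\varphi\le m$, these points form an antichain of $m$-records. By Proposition 1 and (6), we have $n_{ij}(\varphi)\le4m(s+g)$ for every edge $ij$ of $H$, and $n_{ij}(\varphi)=0$ for every other pair.

- For the first item, apply Proposition 4 with $d=m$ and $L=\lceil\log(2k^2(s+g))\rceil$. Only matchings of $H$ contribute, each by at most $(4(s+g))^{\nu(H)}$.

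- For the second item, there are numbers $\tau_i\ge0$ with $\sum_i\tau_i=\nu(H)$ and $\tau_i+\tau_j\ge1$ on every edge of $H$. If $H$ has a perfect matching, take all $\tau_i=1/2$. If $H$ is bipartite, take the indicator of a minimum vertex cover, which has size $\nu(H)$ by Kőnig's theorem [14]. Apply Proposition 3 with $d=m$ and $\rho_i=\lceil2(s+g)^{\tau_i}\rceil$.

- For the third item, $g=0$ and $m<k$. Each minimal point reaches $\theta$ leaves that belong to distinct trees and vote against $F(x)$. The points of $B$ reaching these leaves form a box on which $\varphi\ge\theta$, so the minimal point is the least point of that box. There are at most $\binom m\theta s^\theta\le2^ks^{\lfloor m/2\rfloor+1}$ choices of leaves. $\square$
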